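# The Role of Domain Size in Interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many users can be saved by returning to previously queried users in local differential privacy, when each user holds one of $d$ possible values. Joseph, Mao, Neel, and Roth showed that a fully interactive $k$-compositional protocol can be made sequentially interactive with $O(k)$ times as many users. Their example showing that a factor of $\tilde\Omega(k)$ is necessary has a domain that is doubly exponential in $k$.

We give a problem on just $2k^2$ values for which a factor of $\Omega(k)$ is necessary. This removes the logarithmic loss from their lower bound and separates the two models by $\Omega(\sqrt d)$. We also show that no larger separation exists: every fully interactive protocol, whatever its compositionality, can be simulated sequentially with $O(\sqrt d)$ times as many users. The worst-case cost of sequential interactivity is therefore $\Theta(\min\{k,\sqrt d\})$.

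## 1 Introduction

In the local model of differential privacy, users randomize their own data before an analyst sees it. An analyst who can reach the same device repeatedly may run a *fully interactive* protocol. An analyst who can count on only one response per device is limited to *sequentially interactive* protocols [DJW13]. These are still adaptive, but they address each question to a new user.

Joseph, Mao, Neel, and Roth [JMNR19] measured the cost of this restriction through *compositionality*, the factor $k$ by which a user's per-round privacy parameters can add up to more than the overall guarantee. They proved that sequential interactivity costs at most a factor of $O(k)$ in users, and sometimes a factor of $\tilde\Omega(k)$.

In their hard instances, a single record has $k^{\Theta(k)}$ bits. In terms of the domain size $d$, the gap they establish is thus $O(\log\log d)$. This leaves room for a much better reduction whenever records are short. We ask how much better it can be.

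### 1.1 Our Results

Throughout, $0<\varepsilon\le1$, and users hold i.i.d. samples from an unknown distribution on $d$ values.

1. **Upper bound** (Theorem 3.5). Any fully interactive $\varepsilon$-locally private protocol with $n$ users can be simulated, to any fixed total variation error, by a sequentially interactive $\varepsilon$-locally private protocol with $O(n\sqrt d)$ users. This holds for all $n$, with no dependence on compositionality or on the number of rounds.

2. **Lower bound** (Theorems 4.2 and 4.3). We define a weak learning problem, Tree Correlation, with domain size $d=2k^2$ and signal strength $\alpha$. A $k$-compositional protocol solves it with $O(d^{3/2}/(\alpha^2\varepsilon^2))$ users. A sequentially interactive protocol needs $\Omega(d^2/(\alpha^2\varepsilon^2))$ users even to succeed with probability above $e^{-k/16}$.

Neither bound hides a logarithm. The reduction of [JMNR19] is therefore optimal up to a constant when $k\le\sqrt d$. Beyond that point, its overhead can be improved to $\sqrt d$ and no further.

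Our hard problem has many valid answers and is built from a random code. We do not determine the largest gap for decision problems. Our simulation is approximate, whereas that of [JMNR19] is exact, and we do not bound its running time.

### 1.2 Related Work

Kasiviswanathan et al. [KLNRS11] separated interactive from noninteractive local protocols. Duchi and Rogers [DR19] showed that interaction does not improve the rates of several estimation problems. The closest work to ours is [JMNR19] and its sequel by Joseph, Mao, and Roth [JMR20], which obtains a gap exponential in the number of *users*. The records there also label enormous trees, and the gap is at most polylogarithmic in $d$. We know of no earlier separation of these two models that is polynomial in $d$, and of no earlier general simulation with overhead sublinear in $d$.

Our proofs use several existing ideas. The simulation cuts a protocol into nearly unbiased bits and groups them into blocks, as in the compression scheme of Barak et al. [BBCR13]. It also uses private rejection sampling [KLNRS11, JMNR19], Bernoulli factories [NP05, DHKN17], and the splitting of a Gaussian observation into independent pieces (see [LDWR23]).

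Our hard problem combines the layered structure and privacy argument of [JMNR19] with Paninski's paired perturbations [P08] and a random tree code, as used in source coding [J69]. Its analysis uses exponential weights [FS97] and online gradient descent [Z03]. Gaillard and Gerchinovitz [GG15] similarly combine a coarse aggregation step with a fine gradient method. Our handling of heavy subtrees resembles the density-restoring partitions of Göös, Pitassi, and Watson [GPW17].

## 2 Preliminaries

Each user holds an independent sample from a distribution $p$ on a domain $\mathcal X$ of size $d$. We view $p$ as a vector in $\mathbb R^d$. At each step, a protocol uses the transcript and public coins to choose a user and a randomizer, and that user publishes the randomizer's output. Message spaces are countable, and protocols halt with probability one.

**Definition 2.1.** A protocol is *$\varepsilon$-locally private* if changing one user's datum changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. It is *sequentially interactive* if no user is chosen twice. It is *$k$-compositional* if the privacy parameters of the randomizers given to any one user always sum to at most $k\varepsilon$.

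We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Logarithms are natural. Unmarked norms and inner products are Euclidean, including for matrices. We use three known results.

**Fact 2.2** ([JMNR19]). A $k$-compositional $\varepsilon$-locally private protocol with $n$ users can be simulated exactly by a sequentially interactive $3\varepsilon$-locally private protocol. For $\varepsilon\le 1$, the expected number of users is $O(kn)$.

**Fact 2.3** ([NP05, Theorem 2 and Proposition 21]). Let $F:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. Given a coin with unknown heads probability $q\in I$, one can simulate a coin with heads probability exactly $F(q)$. The number of tosses has exponential tails, uniformly over $I$.

**Fact 2.4** (Burkholder's inequality [B73]). A martingale with $M_0=0$ satisfies $\mathbb E\max_tM_t^4\lesssim\mathbb E\big(\sum_t(M_t-M_{t-1})^2\big)^2$.

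## 3 From Full to Sequential Interactivity on $d$ Values

The simulation has three ingredients.

1. **Small steps.** We rewrite the protocol as a sequence of nearly unbiased signs. The mean of each sign is a ratio of two linear functions of $p$.
2. **Removing the denominator.** We replace the reciprocal of the denominator by an unbiased estimate that is refreshed occasionally. Each sign then requires only a linear query.
3. **Reusing a histogram.** We answer the linear queries from one noisy histogram. When the queries exhaust its precision in some direction, we draw new users to replenish that direction. This happens at most $\sqrt d$ times.

Fix an $\varepsilon$-locally private protocol with $n$ users, and condition on its public coins. Put $\nu=n\varepsilon^2$. We assume $n\ge\frac14\log d$ for now and treat smaller $n$ in Section 3.4.

### 3.1 Step 1: A Normal Form with Small Steps

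**Lemma 3.1.** For all $\eta,\delta>0$ there is a finite process of the following form. Given signs $y_1,\dots,y_{t-1}$, it selects a user $i_t$ and a vector $g_t\in\mathbb R^d$ with $\|g_t\|_\infty\le\eta$. Each user has a vector $w_i$, initially $\mathbf 1$. The next sign $y_t$ has conditional mean $a_t/c_t$, where
$$a_t=\langle p,g_t\rangle,\qquad c_t=\langle p,w_{i_t}\rangle,$$
and then $w_{i_t}\gets w_{i_t}+y_tg_t$. The selection rule does not depend on $p$, and for every $p$:

1. the vectors $w_i$ stay in $[e^{-\varepsilon},e^\varepsilon]^d$;
2. a fixed function of the signs is within total variation distance $\delta$ of the protocol's transcript;
3. $\mathbb E\max_x\sum_tg_t(x)^2\lesssim\nu$.

*Proof.* Let $Q$ be the law of the transcript when every user holds a fixed value $x_0$. Reveal each message through a sequence of bits: whether it is the first possible message, whether it is the second, and so on.

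The probability of a prefix $\pi$ on a dataset factors over users. It therefore equals $Q(\pi)\prod_iw_i(x_i)$, where $w_i$ depends on $\pi$ and $w_i(x_0)=1$. Privacy gives $w_i(x)\le e^\varepsilon w_i(x')$ for all $x,x'$. For i.i.d. data,
$$\mathbb P_p[\pi]=Q(\pi)\prod_i\langle p,w_i\rangle.\tag{1}$$

Consider a bit of user $i$ that equals $1$ with conditional probability $s$ under $Q$. It replaces $w_i$ by one of two vectors $w^0,w^1$, and $w_i=(1-s)w^0+sw^1$. Generate this bit by running a fair random walk from $s$, with step length $\min\{s,1-s,\eta/3\}$, until it reaches $0$ or $1$. Maintain $w_i=(1-s)w^0+sw^1$ as $s$ moves.

The walk ends almost surely, and optional stopping shows that it produces the correct law under $Q$. Since $\|w^1-w^0\|_\infty<3$, each step has the required form. Item 1 follows by convexity.

Now give the signs density $\prod_i\langle p,w_i\rangle\le e^n$ with respect to fair signs. Then $y_t$ has conditional mean $a_t/c_t$. Truncate the process at a time by which it has finished with $Q$-probability at least $1-\delta e^{-n}$, padding shorter runs with $g_t=0$. Item 2 follows from (1).

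For item 3, fix $x$. Both $|w_i(x)-1|$ and $|g_t(x)|$ are at most $2\varepsilon$. Under $Q$, the quantity
$$\prod_i\cos\frac{w_i(x)-1}{2\varepsilon}\Big/\prod_{s\le t}\cos\frac{g_s(x)}{2\varepsilon},$$
evaluated after step $t$, is a martingale starting at $1$. Since $\frac12\le\cos z\le e^{-z^2/2}$ on $[-1,1]$, we get $\mathbb E_Q\exp\big(\sum_tg_t(x)^2/(8\varepsilon^2)\big)\le2^n$. Under $p$, this expectation is at most $e^{2n}$. Summing over $x$ and applying Jensen's inequality gives
$$\mathbb E\max_x\sum_tg_t(x)^2\le8\varepsilon^2(2n+\log d)\le48\nu.\qquad\square$$

In particular, $\mathbb E\sum_t\|g_t\|^2\lesssim d\nu$ and $\mathbb E\sum_ta_t^2\lesssim\nu$. We call the process of Lemma 3.1 the *true process*.

### 3.2 Step 2: Replacing Ratios by Linear Queries

Fix $N\ge n$ and assume $\eta\le\min\{1/100,\sqrt{\nu/N}\}$. Put
$$\sigma^2=\frac1{N\varepsilon^2},\qquad\rho=d\sigma^2.$$
Draw two independent histograms $\hat p,\tilde p\sim\mathcal N(p,\sigma^2I)$. In the true process, they are independent of the signs.

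The first histogram provides a guess $m_t$ for $a_t/c_t$. Let $\hat a_t$ be $\langle\hat p,g_t\rangle$ clipped to $[-\eta,\eta]$. Let $\hat c_t$ be $1+\langle\hat p,w_{i_t}-\mathbf 1\rangle$ clipped to $[1/e,e]$. Set
$$m_t=\begin{cases}\hat a_t/\hat c_t&\text{if }\rho\le1,\\0&\text{if }\rho>1,\end{cases}\qquad\Delta_t=\frac{a_t}{c_t}-m_t.$$

The second histogram decides when to refresh. Let $\tilde a_t$ be $\langle\tilde p,g_t\rangle$ clipped to $[-\eta,\eta]$. Divide each user's steps into consecutive *epochs*, closing an epoch once its sum of $\|g_t\|^2$ reaches $d\nu/N$. Divide each epoch into consecutive *blocks*, closing a block once its sum of $\tilde a_t^2$ reaches $(1+\rho)\nu/N$ or its epoch closes. By the choice of $\eta$, neither sum exceeds twice its threshold.

The *linearized process* runs as follows. At the first step $s$ of each block, it draws a fresh multiplier $\xi\in\{0,3\}$ with mean $1/c_s$. At each step $t$ of that block, it draws $y_t$ with mean
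$$\langle p,q_t\rangle=m_t+\xi c_t\Delta_t,\qquad\text{where}\quad q_t=m_t\mathbf 1+\xi(g_t-m_tw_{i_t}).$$
Note that $\|q_t\|_\infty\le30\eta<1/2$.

**Lemma 3.2.** The true process has $O(N)$ blocks in expectation. The laws of $(\hat p,\tilde p,y)$ in the two processes satisfy
$$D_{KL}(\text{true}\,\|\,\text{linearized})\lesssim n^2d/N^2.$$

*Proof.* Expectations refer to the true process. Clipping only reduces errors, so $\mathbb E[(\tilde a_t-a_t)^2\mid y]\le\sigma^2\|g_t\|^2$. Hence $\mathbb E\sum_t\tilde a_t^2\lesssim(1+\rho)\nu$. Each threshold is thus reached $O(N)$ times in expectation, and at most $n$ blocks are left open. This proves the first assertion.

For a block $B$, define $A_B=\sum_{t\in B}a_t^2$ and $D_B=\sum_{t\in B}\Delta_t^2$. Let
$$\mathsf A=\mathbb E\sum_BA_B^2,\qquad\mathsf D=\mathbb E\sum_BD_B^2.$$
Since $\rho\nu^2/N=\varepsilon^2n^2d/N^2$, the next two claims complete the proof.

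**Claim 1.** *The divergence is $O(\mathsf D+\sqrt{\mathsf A\mathsf D})$.*

Fix the histograms. In the linearized process, the joint probability of the signs and multipliers factors over blocks. Suppose $t$ lies in a block $B$ that starts at $s$. Given $y_{<t}$, the log-odds of that block's multiplier have moved from their initial value by
$$L_t=\sum_{r\in B,\,r<t}\log\Big(1+\frac{3c_r\Delta_ry_r}{1+m_ry_r}\Big).$$
Its conditional mean $\bar\xi_t$ therefore satisfies $|\bar\xi_t-1/c_s|\le|L_t|$.

The conditional means of $y_t$ in the two processes lie in $[-\frac12,\frac12]$ and differ by $\Delta_t(c_t\bar\xi_t-1)$. By the chain rule,
$$D_{KL}\lesssim\mathbb E\sum_B\sum_{t\in B}\Delta_t^2\min\{1,\ (c_t-c_s)^2+L_t^2\}.\tag{2}$$

We have $c_t-c_s=\sum_{r\in B,r<t}a_ry_r$. The $r$-th term has size $|a_r|$ and conditional mean $a_r^2/c_r$. The $r$-th term of $L_t$ has size $O(|\Delta_r|)$ and conditional mean $O(\Delta_r^2)$, because $y_r/(1+m_ry_r)$ has conditional mean $\Delta_r/(1-m_r^2)$.

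Index each block by its user and its position among that user's blocks. Whether step $r$ belongs to $B$ is determined before $y_r$ is drawn. Each of the two sums is therefore a martingale plus a drift of size $O(A_B+D_B)$.

Let $M_B$ be the largest absolute value reached by either martingale. Fact 2.4 gives $\mathbb EM_B^4\lesssim\mathbb E(A_B+D_B)^2$. Using $\min\{1,z^2\}\le|z|$, the right side of (2) is
$$O\Big(\mathbb E\sum_BD_B\,(M_B^2+A_B+D_B)\Big).$$
Cauchy–Schwarz proves the claim.

**Claim 2.** *$\mathsf D+\sqrt{\mathsf A\mathsf D}\lesssim\rho\nu^2/N$.*

For an epoch $E$, let $F_E=\sum_{t\in E}(\tilde a_t-a_t)^2$. Epochs depend only on $y$, so $\mathbb E[F_E\mid y]\le2\rho\nu/N$. Every block $B\subseteq E$ satisfies $A_B\le4(1+\rho)\nu/N+2F_E$. Applying this to one factor of $A_B^2$ gives
$$\mathsf A\le\frac{8(1+\rho)\nu}N\,\mathbb E\sum_ta_t^2\lesssim\frac{(1+\rho)\nu^2}N.$$
If $\rho>1$, then $D_B\le e^2A_B$, and the claim follows.

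If $\rho\le1$, then
$$|\Delta_t|\lesssim|\langle\hat p-p,g_t\rangle|+|a_t|\,|\langle\hat p-p,w_{i_t}-\mathbf 1\rangle|.$$
Condition on $y$ and $\tilde p$. This fixes the blocks and leaves $\hat p$ Gaussian, so the conditional $L^2$ norm of $\Delta_t^2$ is $O(\sigma^2\|g_t\|^2+\rho a_t^2)$. By the triangle inequality, that of $D_B$ is $O(\rho\nu/N+\rho A_B)$. Hence
$$\mathsf D\lesssim N(\rho\nu/N)^2+\rho^2\mathsf A\lesssim\rho^2\nu^2/N,$$
and the claim follows again. $\square$

### 3.3 Step 3: Answering Linear Queries from a Histogram

Private users can produce exactly Gaussian observations. We defer the proof to Appendix A.

**Lemma 3.3.** A sequentially interactive $\varepsilon$-locally private protocol can sample each of the following exactly, with the stated expected number of users.

1. A multiplier in $\{0,3\}$ with mean $1/\langle p,w\rangle$, for a given $w\in[e^{-\varepsilon},e^\varepsilon]^d$, with $O(1)$ users.
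2. $\mathcal N(\langle p,h\rangle,1)$, for a given $h\in\mathbb R^d$, with $O(1+\|h\|_\infty^2/\varepsilon^2)$ users.
3. $\mathcal N(p,I/(N\varepsilon^2))$, for a given $N\ge\sqrt d$, with $O(N)$ users.

The factor $\sqrt d$ in the next lemma balances the cost of the histogram against the cost of replenishing it.

**Lemma 3.4.** Let $V\ge\varepsilon^2$. Suppose queries $q_1,q_2,\ldots\in\mathbb R^d$ are chosen adaptively, subject to $\sum_tq_t(x)^2\le V$ for every $x$. A sequentially interactive $\varepsilon$-locally private protocol can answer them so that the $t$-th answer has law $\mathcal N(\langle p,q_t\rangle,1)$ given the earlier queries and answers. It uses $O(V\sqrt d/\varepsilon^2)$ users in expectation.

*Proof.* Let $\Lambda=V\sqrt d$. We maintain a matrix $0\preceq C\prec\Lambda I$, determined by the queries, and a vector $S$. The invariant is that, given the queries and answers so far,
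$$S\sim\mathcal N\big((\Lambda I-C)p,\ \Lambda I-C\big).$$
Initially $C=0$, and Lemma 3.3(3) provides $S$ with $O(\Lambda/\varepsilon^2)$ users. We process a query $q$ as follows.

1. Set $C\gets C+qq^\top$.
2. While $C$ has an eigenvalue $\lambda\ge\Lambda$ with unit eigenvector $u$, let $h=\sqrt\lambda\,u$ and draw a fresh $G\sim\mathcal N(\langle p,h\rangle,1)$. Set $S\gets S+Gh$ and $C\gets C-hh^\top$.
3. Let $K=\Lambda I-C+qq^\top$. Answer $A=q^\top K^{-1}S+\mathcal N(0,1-q^\top K^{-1}q)$, and set $S\gets S-Aq$.

Just before step 3, $S\sim\mathcal N(Kp,K)$ and $K\succ qq^\top$. The answer is therefore well defined and has the required law. Since $\operatorname{Cov}(S,A)=q$, the vector $S-Aq$ is independent of $A$. It has mean $(K-qq^\top)p$ and covariance $K-qq^\top$, so the invariant is restored.

The queries add at most $dV$ to the trace of $C$, and each iteration of step 2 removes at least $\Lambda$. There are thus at most $\sqrt d$ iterations in total. In each one, $h(x)^2\le C_{xx}\le V$ for all $x$, so Lemma 3.3(2) uses $O(V/\varepsilon^2)$ users. $\square$

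### 3.4 Assembling the Simulation

**Theorem 3.5.** Let $\delta\in(0,1)$, and let $\mathcal A$ be an $\varepsilon$-locally private protocol with $n$ users on a domain of size $d$. There is a sequentially interactive $\varepsilon$-locally private protocol with $O(n\sqrt d/\delta^3)$ users whose output is, for every $p$, within total variation distance $\delta$ of the transcript of $\mathcal A$.

*Proof.* It suffices to achieve error $O(\delta)$ with $O(n\sqrt d/\delta^2)$ users in expectation. Markov's inequality and a rescaling of $\delta$ then give the theorem.

**Few users.** Suppose $n<\frac14\log d$. Draw a transcript $\pi\sim Q$, with vectors $w_i$ as in (1). For each $i$, a new user with datum $x$ accepts with probability $w_i(x)/(2e^\varepsilon)\le\frac12$. Across inputs, acceptance probabilities vary by a factor of at most $e^\varepsilon$, and rejection probabilities by at most $2-e^{-\varepsilon}\le e^\varepsilon$.

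Output $\pi$ if all $n$ users accept, and otherwise start over. By (1), the output has exactly the right law. The expected number of trials is $(2e^\varepsilon)^n\le\sqrt d$.

**Many users.** Otherwise, take $N=n\sqrt d/\delta$ and $\eta=\min\{1/100,\sqrt{\nu/N},\delta^2/\nu\}$. By Lemma 3.2 and Pinsker's inequality, the true and linearized processes are within distance $O(\delta)$.

Abort just before any step that would create more than $N/\delta$ blocks or make $\max_x\sum_t(g_t(x)^2+m_t^2)$ exceed $\nu/\delta$. In the true process, $\mathbb E\sum_tm_t^2\lesssim\nu$. Indeed, this expectation is zero if $\rho>1$ and is $O((1+\rho)\nu)$ otherwise. By Lemmas 3.1 and 3.2 and Markov's inequality, the abort probability is $O(\delta)$ in the true process, and hence also in the linearized one.

Up to an abort, $\sum_tq_t(x)^2=O(\nu/\delta)$ for every $x$. Generate the histograms and multipliers by Lemma 3.3. To generate $y_t$, submit $\sqrt{\pi/2}\,q_t$ to Lemma 3.4 and take the sign of the answer. With $u_t=\langle p,q_t\rangle$, this sign has mean $u_t+O(|u_t|^3)$. Along every run,
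$$\sum_t|u_t|^3\le30\eta\sum_xp(x)\sum_tq_t(x)^2=O(\delta).$$
A step-by-step coupling with the linearized process therefore fails with probability $O(\delta)$. Finally, decode the signs as in Lemma 3.1.

The expected number of users is $O(N+N/\delta+n\sqrt d/\delta)=O(n\sqrt d/\delta^2)$. $\square$

## 4 A Matching Separation

We now construct a problem on $2k^2$ values that requires an $\Omega(k)$ blowup. Notation in this section is independent of Section 3.

As in [JMNR19], each user has information about one of $k$ levels, and the right question for a level depends on the answers at earlier levels. In our problem, however, the exponentially many nodes of a level share a space of dimension only $k$. A sequential protocol can learn a little about all of them at once and then choose its path to exploit what it has learned. We rule this out by showing that the transcript is nearly insensitive to shifting the instance along whichever path the protocol outputs.

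### 4.1 The Tree Correlation Problem

Consider the complete binary tree of depth $k$, and write $|v|$ for the depth of a node $v$. Every non-root node has a label in $\{\pm k^{-1/2}\}^k$, and siblings have opposite labels. We need averages of disjoint path segments to be short.

**Lemma 4.1.** There is a labeling with the following property. Let $f$ be a node and $1\le h\le j$. Take $s\geq 1$ paths that descend $j$ levels from $f$ and share no nodes in their last $h$ levels. Let $z_i\in\mathbb R^{h\times k}$ list the last $h$ labels of path $i$. Then
$$\Big\|\frac1s\sum_{i=1}^sz_i\Big\|^2\le20\Big(\frac hs+\frac jk\Big).$$

*Proof.* Choose labels uniformly and independently for each pair of siblings. The $hk$ entries of $X=\sqrt{k/s}\sum_iz_i$ are independent. After siblings cancel, each entry is a sum of at most $s$ independent signs divided by $\sqrt s$, so it satisfies $\mathbb Ee^{X_{ab}^2/4}\le\sqrt2$. Therefore
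$$\mathbb P\big[\|X\|^2>4(hk+4k+2js)\big]\le e^{-4k-2js}.$$
There are at most $2^{k+1}k^2$ choices of $(f,h,j)$ and at most $2^{js}$ choices of paths. The union bound over these choices and over all $s$ is less than one. Dividing the bound on $\|X\|^2$ by $ks$ proves the lemma. $\square$

Fix such a labeling and make it public. For a leaf $y$, let $c_y\in\mathbb R^{k\times k}$ be the matrix whose rows are the labels on the path to $y$. Thus $\|c_y\|^2=k$.

**Definition (Tree Correlation).** Let $0<\alpha\le1/(12\sqrt{\log k})$. A matrix $Z\in\mathbb R^{k\times k}$ is *admissible* if $\|\alpha Z\|_\infty\le1/4$, where the norm is entrywise. It then defines a distribution on $[k]\times[k]\times\{\pm1\}$ by
$$p_Z(\ell,j,s)=\frac{1+s\alpha Z_{\ell j}}{2k^2}.$$
The goal is to output a leaf $y$ with $\langle c_y,Z\rangle\ge k/2$.

This is a weak proper learning problem. A user holds an example $(\ell,j)$ with label $s$, and we seek one of the $2^k$ classifiers $\operatorname{sign}(c_y)$ whose correlation with the label is at least $\alpha/(2\sqrt k)$.

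We draw the entries of $Z$ independently from $\mathcal N(0,1)$ and count an inadmissible $Z$ as a failure. By a union bound, $Z$ is admissible with probability $1-o(1)$. Corollary 4.6 gives a worst-case version. From now on, $k$ exceeds a sufficiently large absolute constant $k_0$.

### 4.2 An Upper Bound for Fully Interactive Protocols

The protocol descends from the root. In round $\ell$, let $u$ be the label of the current node's left child. A user holding $(\ell,j,s)$ publishes the sign $s\sqrt k\,u_j$ through randomized response, keeping it with probability $e^\varepsilon/(1+e^\varepsilon)$. Users from all other levels publish uniform signs. The protocol moves left if the sum is nonnegative, and right otherwise.

**Theorem 4.2.** This protocol is $\varepsilon$-locally private and $k$-compositional. For an absolute constant $C_1$, it succeeds with probability at least $0.99$ whenever $n\ge C_1k^3/(\alpha^2\varepsilon^2)$.

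*Proof.* Each user applies $k$ randomizers with parameter $\varepsilon$, and exactly one of her responses is nonuniform. Her factor in the probability of any transcript lies between $2^{1-k}/(1+e^\varepsilon)$ and $2^{1-k}e^\varepsilon/(1+e^\varepsilon)$. This proves the first sentence.

For the analysis, define the run on an inadmissible $Z$ by clipping the entries of $\alpha Z$. Condition on the users' levels, which are independent of $Z$. With probability $1-o(1)$, every level $\ell$ has $n_\ell\ge n/(2k)$ users.

Let $G_\ell=\langle u,Z_\ell\rangle$, where $Z_\ell$ is row $\ell$. The earlier rounds use neither this row nor the pairs $(j,s)$ held at level $\ell$. Hence $G_1,\dots,G_k$ are independent standard Gaussians, and $\sum_\ell|G_\ell|\ge0.7k$ with probability $1-o(1)$.

Put $\kappa=\tanh(\varepsilon/2)\ge\varepsilon/3$. Given an admissible $Z$ and the earlier rounds, the sum in round $\ell$ has mean $n_\ell\kappa\alpha G_\ell/\sqrt k$ and variance at most $n$. A positive multiple $\hat G_\ell$ of this sum thus has mean $G_\ell$ and variance at most $4k^3/(\kappa^2\alpha^2n)$.

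For large $C_1$, Markov's inequality gives $\sum_\ell|\hat G_\ell-G_\ell|\le0.1k$ with probability at least $0.999$. On these events, the output satisfies
$$\langle c_y,Z\rangle=\sum_\ell\operatorname{sign}(\hat G_\ell)G_\ell\ge\sum_\ell\big(|G_\ell|-2|\hat G_\ell-G_\ell|\big)\ge k/2.\qquad\square$$

### 4.3 A Lower Bound for Sequentially Interactive Protocols

**Theorem 4.3.** There is an absolute constant $\delta_0>0$ such that every sequentially interactive $\varepsilon$-locally private protocol with $N\le\delta_0k^4/(4\alpha^2\varepsilon^2)$ users solves Tree Correlation with probability at most $e^{-k/16}$.

The proof goes through a prediction game. Let $\mathcal K$ be the set of $k\times k$ matrices whose rows have norm at most $1$. A leaf $y$ is hidden from a learner. Each of $N$ rounds proceeds as follows.

1. The learner asks finitely many yes/no questions about $y$, attaching a number $q\in(0,1)$ to each. A "yes" costs $\log(1/q)$, and a "no" costs $\log(1/(1-q))$.
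2. The learner plays $b_t\in\mathcal K$.
3. The learner sees an arbitrary matrix $\xi_t$ whose rows have norm at most $\tau$.

**Lemma 4.4.** There is an absolute constant $\delta_0>0$ for which the following holds. If $\tau\le2k^{-3/2}$ and $N\tau^2\le\delta_0k$, then some deterministic learner, defined for all sequences of answers, guarantees
$$\sum_t\langle c_y-b_t,\xi_t\rangle+(\text{total cost of questions})\le k/16$$
whenever the answers are truthful for $y$.

We first show how the lemma yields the theorem.

*Proof of Theorem 4.3.* Fix the analyst's coins, so that the output is a function $y(\pi)$ of the transcript. Pad the protocol to exactly $N$ users. Given the earlier messages, let $R_t$ be the next randomizer and let $Q_t$ be its output law on a uniform input. Under $p_Z$, a message $m$ has probability $Q_t(m)(1+\alpha\langle Z,\psi_t\rangle)$, where
$$\psi_t(\ell,j)=\frac{R_t(m\mid\ell,j,+1)-R_t(m\mid\ell,j,-1)}{2k^2Q_t(m)}.$$
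Privacy gives $\|\psi_t\|_\infty\le(e^\varepsilon-1)/(2k^2)\le\varepsilon/k^2$. Also, $\psi_t$ has mean zero when $m\sim Q_t$.

For each $H$ with $\|\alpha H\|_\infty\le1/2$, we define a law $M_H$ on transcripts. Run the learner, answering each question "yes" with the probability $q$ attached to it. When it plays $b_t$, draw message $m$ with probability
$$Q_t(m)\big(1+\alpha\langle H+b_t/2,\psi_t\rangle\big).$$
These probabilities sum to one, and the factor in parentheses is at least $1-\frac12-\frac1{2\sqrt k}\ge\frac14$. Then show the learner
$$\xi_t=\frac{\alpha\psi_t/2}{1+\alpha\langle H+b_t/2,\psi_t\rangle}.$$
Its rows have norm at most $\tau=2\alpha\varepsilon k^{-3/2}$, and $N\tau^2\le\delta_0k$ as required.

Now fix $\pi$ and $y$, and suppose $Z=H+c_y/2$ is admissible. We bound $M_H(\pi)$ from below by keeping only the run whose answers are all truthful for $y$. Those answers contribute a factor of $e^{-\text{cost}}$ to its probability. Lemma 4.4 gives
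$$\mathbb P_Z[\pi]\le M_H(\pi)\,e^{\text{cost}}\prod_t\big(1+\langle c_y-b_t,\xi_t\rangle\big)\le e^{k/16}M_H(\pi).\tag{3}$$

Let $\phi$ be the Gaussian density of $Z$. If $\pi$ succeeds on $Z$, then $H=Z-c_{y(\pi)}/2$ satisfies $\|\alpha H\|_\infty\le1/2$, and
$$\phi(Z)=\phi(H)\exp\big(-\tfrac12\langle c_{y(\pi)},Z\rangle+\tfrac k8\big)\le e^{-k/8}\phi(H).$$
Make this change of variables separately for each $\pi$, and apply (3). The success probability is at most
$$e^{-k/8}e^{k/16}\int_{\|\alpha H\|_\infty\le1/2}\phi(H)\sum_\pi M_H(\pi)\,dH\le e^{-k/16}.\qquad\square$$

*Proof of Lemma 4.4.* We use the parameters
$$\beta=200,\quad\gamma=\tfrac1{128},\quad j_0=\Big\lceil\frac{\log2\beta}\gamma\Big\rceil,\quad J=\lfloor k^{1/4}\rfloor,\quad r_0=\sqrt{\frac{80J}k},\quad\eta=\frac1{k\sqrt{\delta_0}}.$$
We require $41\sqrt{\delta_0}\le1/(4\beta)$, and impose one more upper bound on $\delta_0$ at the end.

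**State.** The learner keeps a node $f$, initially the root. It also keeps a set of *alive* nodes, initially the whole tree, which always forms a tree rooted at $f$.

In round $t$ it has a background prediction $a_t\in\mathcal K$, with $a_1=0$. Every node $v$ acts as an expert. Its prediction $x_{v,t}\in\mathcal K$ has the labels on the path to $v$ as its first $|v|$ rows, and agrees with $a_t$ on the remaining rows. Its weight is
$$W_t(v)=4^{-|v|}\exp\Big(\beta\sum_{s<t}\langle x_{v,s},\xi_s\rangle\Big).$$
Let $\mu$ be the distribution on alive nodes proportional to these weights. Let $\mu[u]$ be the mass of the subtree rooted at $u$.

**Round $t$.**

1. While some node $u$, lying $j\ge j_0$ levels below $f$, has $\mu[u]\ge e^{-\gamma j}$, ask whether $y$ is in the subtree of $u$, with $q=e^{-\gamma j}/(2\beta)$. On "yes," set $f\gets u$ and delete all nodes outside that subtree. On "no," delete that subtree. Recompute $\mu$ after each answer.
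2. If $t>1$, obtain $a_t$ by projecting each row of $a_{t-1}+\eta\xi_{t-1}$ onto a centered ball. The radius is $r_0$ for rows $\ell\le|f|+J$, and $1$ for the others.
3. Play $b_t=\mathbb E_{v\sim\mu}x_{v,t}$.

Every question deletes a node, so step 1 terminates. Afterwards,
$$\mu[u]<e^{-\gamma j}\quad\text{whenever $u$ lies $j\ge j_0$ levels below $f$.}\tag{4}$$

The main step is to show that the experts' gains have small variance. The trivial bound would be $k^2\tau^2$.

**Claim 4.5.** *In step 3, $\operatorname{Var}_{v\sim\mu}\langle x_{v,t},\xi_t\rangle\le C_2\tau^2$, where $C_2$ is an absolute constant independent of $\delta_0$.*

*Proof.* It suffices to bound $\mathbb E_\mu\langle x_{v,t}-x_{f,t},\xi_t\rangle^2$. The difference $x_{v,t}-x_{f,t}$ is supported on rows $|f|+1,\dots,|v|$. We split the expectation according to the depth of $v$ below $f$.

*Deep nodes.* Fix $j>J$ and put $h=\lfloor j/2\rfloor$. Let $v$ lie $j$ levels below $f$, and let $u$ be its ancestor $h$ levels up. Then
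$$\frac{W_t(v)}{W_t(u)}=4^{-h}e^{\beta R(v)},\qquad R(v)=\sum_{s<t}\langle x_{v,s}-x_{u,s},\xi_s\rangle.$$
Call $u$ *exceptional* if some such descendant has $R(v)>h/(4\beta)$. We show that fewer than $k$ nodes $u$ are exceptional.

Suppose otherwise. Choose $k$ of them, with one such descendant each, and let $\bar z\in\mathbb R^{h\times k}$ be the average of the corresponding label segments. These segments are disjoint and $j\le3h$, so Lemma 4.1 gives $\|\bar z\|^2\le80h/k$.

Each row of $\bar z$ lies in every ball used for that row so far. If all $h$ rows are beyond $|f|+J$, this holds because their radius has always been $1$. If not, then $h\le j-h<J$, so $\|\bar z\|\le r_0$.

Restrict $a_s$ and $\xi_s$ to these $h$ rows. The projections cannot increase the distance to $\bar z$, so
$$\|a_{s+1}-\bar z\|^2\le\|a_s-\bar z\|^2-2\eta\langle\bar z-a_s,\xi_s\rangle+\eta^2h\tau^2.$$
Summing over $s<t$ gives
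$$\sum_{s<t}\langle\bar z-a_s,\xi_s\rangle\le\frac{\|\bar z\|^2}{2\eta}+\frac{\eta hN\tau^2}2\le41\sqrt{\delta_0}\,h\le\frac h{4\beta}.$$
The left side is the average of the $k$ chosen values $R(v)$, which is a contradiction.

By (4), the exceptional subtrees have total mass at most $ke^{-\gamma j/2}$. For any other $u$, the descendants $h$ levels down have total weight at most $2^{-h}e^{h/4}W_t(u)\le(2/3)^hW_t(u)$, and they can be alive only if $u$ is. So level $j$ below $f$ has mass at most $ke^{-\gamma j/2}+(2/3)^{\lfloor j/2\rfloor}$. For $k\ge k_0$, deep nodes therefore contribute at most
$$\sum_{j>J}(2j\tau)^2\big(ke^{-\gamma j/2}+(2/3)^{\lfloor j/2\rfloor}\big)\le\tau^2.$$

*Shallow nodes.* For $1\le j\le J$, let $\zeta_j$ be row $|f|+j$ of $\xi_t$, omitting levels beyond the leaves. Define
$$S_j=\sum_u\mu[u]\,\langle\operatorname{label}(u),\zeta_j\rangle^2,$$
where $u$ ranges over the nodes $j$ levels below $f$. The corresponding rows of $a_t$ have norm at most $r_0$. By the triangle inequality in $L^2(\mu)$, nodes at most $J$ levels below $f$ contribute at most
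$$\Big(Jr_0\tau+\sum_{j\le J}\sqrt{S_j}\Big)^2.\tag{5}$$

We always have $S_j\le\tau^2$. For $j\ge j_0$, put $\theta=(e^{-\gamma j/2}+20j/k)^{1/2}$. If $s$ of these labels have inner product above $\theta\tau$ with $\zeta_j$, then their average has norm at least $\theta$. Lemma 4.1 with $h=1$ then gives $s\le20e^{\gamma j/2}$. The same holds for $-\zeta_j$. Together with (4), this yields
$$S_j\le\big(41e^{-\gamma j/2}+20j/k\big)\tau^2.$$
Since $J^{3/2}\le\sqrt k$, and $\gamma$ and $j_0$ are absolute constants, (5) is $O(\tau^2)$. This proves the claim. $\square$

**Accounting.** Let $\Phi$ be the logarithm of the total alive weight. Initially $\Phi\le\log2$.

For every expert, $\beta|\langle x_{v,t}-b_t,\xi_t\rangle|\le2\beta k\tau\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and Claim 4.5, the weight update in round $t$ raises $\Phi$ by at most
$$\beta\langle b_t,\xi_t\rangle+\beta^2C_2\tau^2.$$

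A "no" costs at most $2q=e^{-\gamma j}/\beta$ and lowers $\Phi$ by at least $e^{-\gamma j}$. A "yes" does not raise $\Phi$, and it costs $\gamma j+\log2\beta\le2\gamma j$. It also moves $f$ down $j$ levels, so all "yes" answers together cost at most $2\gamma k$.

With truthful answers, $y$ stays alive. Hence at the end,
$$\Phi\ge-k\log4+\beta\sum_t\langle c_y,\xi_t\rangle.$$
Combining these bounds,
$$\sum_t\langle c_y-b_t,\xi_t\rangle+\text{cost}\le\frac{k\log4+\log2}\beta+2\gamma k+\beta C_2\delta_0k.$$
The first two terms are each at most $k/64$. Taking $\delta_0\le1/(32\beta C_2)$ completes the proof of Lemma 4.4. $\square$

### 4.4 The Optimal Overhead

**Corollary 4.6.** Given integers $k$ and $d$, let $m=\min\{k,\lfloor\sqrt{d/2}\rfloor\}$, and suppose $m\ge k_0$. For every $n\ge144C_1m^3\log m/\varepsilon^2$, there is a problem on a domain of size $d$ with the following properties.

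1. A $k$-compositional $\varepsilon$-locally private protocol with $n$ users solves every instance with probability at least $0.9$.
2. Any sequentially interactive $\varepsilon$-locally private protocol that solves every instance with probability at least $2/3$ needs $\Omega(n\min\{k,\sqrt d\})$ users.

*Proof.* Use Tree Correlation with depth $m$ and $\alpha^2=C_1m^3/(n\varepsilon^2)$. Take as instances the admissible $Z$ on which the protocol of Theorem 4.2 succeeds with probability at least $0.9$. By Markov's inequality, these have Gaussian measure at least $0.9$. A sequential protocol as in item 2 thus succeeds on a Gaussian instance with probability at least $0.6$. By Theorem 4.3, it uses more than $\delta_0mn/(4C_1)$ users. $\square$

For $\varepsilon\le1/3$, the same lower bound holds against $3\varepsilon$-locally private protocols, with a constant nine times smaller. It therefore matches Fact 2.2 when $k\le\sqrt d$ and Theorem 3.5 when $k\ge\sqrt d$.

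Finally, a single problem shows that Fact 2.2 is tight at every intermediate level of compositionality.

**Corollary 4.7.** Let $\varepsilon\le1/3$, and let $1\le r\le k$ be an integer. Solving Tree Correlation with probability $2/3$ by an $r$-compositional $\varepsilon$-locally private protocol takes $\Theta\big(k^4/(r\alpha^2\varepsilon^2)\big)$ users.

*Proof.* For the upper bound, run the protocol of Theorem 4.2 with a new group of users every $r$ rounds. The analysis is unchanged. For the lower bound, apply Fact 2.2, stop the simulation at ten times the bound on its expected number of users, and use Theorem 4.3 with privacy parameter $3\varepsilon$. $\square$

## A Appendix: Proof of Lemma 3.3

If $\|f\|_\infty\le\varepsilon/3$, a new user with datum $x$ can publish a sign with mean $f(x)$. This is $\varepsilon$-private because $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. We call the resulting sign an *$f$-coin*. Its mean is $\langle p,f\rangle$. All three samplers access users only through such coins.

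**Item 1.** Let $c=\langle p,w\rangle\in[1/e,e]$ and $f=(w-\mathbf 1)/6$. An $f$-coin has heads probability $\frac12+\frac{c-1}{12}$. Fact 2.3 converts it into a bit with mean $1/(3c)$. Multiply this bit by $3$.

**Item 2.** Suppose we have coins with mean $\theta\in[-\frac13,\frac13]$. Draw $z$ with density proportional to $e^{-z^2/2+|z|}$. Toss a $\operatorname{Poisson}(2|z|)$ number of coins, and accept $z$ if all of them equal $\operatorname{sign}(z)$. Otherwise, start over.

Given $z$, the acceptance probability is $e^{\theta z-|z|}$, so the output has law $\mathcal N(\theta,1)$. Each trial succeeds with probability at least $1/(2\sqrt e)$. Every fixed moment of the number of tosses is therefore bounded uniformly in $\theta$.

Now take $m=1+\lceil9\|h\|_\infty^2/\varepsilon^2\rceil$ and $f=h/\sqrt m$. Generate $m$ such Gaussians from $f$-coins, and divide their sum by $\sqrt m$.

**Item 3.** Draw $s\in\{\pm1\}^d$ uniformly. Toss a $\operatorname{Poisson}(2)$ number of $(\varepsilon s/3)$-coins, and accept $s$ if all of them equal $+1$. The acceptance probability is $\exp(\varepsilon\langle p,s\rangle/3-1)$.

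Thus, with $O(1)$ users in expectation, we obtain a vector whose coordinates are *independent* signs with means $\tanh\theta_x$, where $\theta_x=\varepsilon p(x)/3$. Repeating this as needed gives $d$ independent streams of coins.

On stream $x$, use Fact 2.3 with $F(q)=\frac12(1+\operatorname{artanh}(2q-1))$ on $[\frac12,\frac23]$ to obtain coins with mean $\theta_x$. Run the sampler from item 2 on these coins $m=\lceil9N\rceil$ times. The average output, multiplied by $3/\varepsilon$, has law $\mathcal N(p(x),9/(m\varepsilon^2))$, independently across $x$. Add independent Gaussian noise to reach variance $1/(N\varepsilon^2)$.

The number $T_x$ of coins used from stream $x$ is a sum of $m$ i.i.d. variables with bounded fourth moment. The expected number of vectors needed is therefore
$$\mathbb E\max_xT_x\le O(m)+\Big(\sum_x\mathbb E(T_x-\mathbb ET_x)^4\Big)^{1/4}\lesssim m+(dm^2)^{1/4}\lesssim N,$$
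where the last step uses $N\ge\sqrt d$. $\square$
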